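# Sharp Thresholds for Training Set Debugging in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact identification of the corrupted labels in a linear regression data set, possibly with the help of a second pool of trusted points. Zhang, Zhu and Loh proved that a Lasso identifies them under a mutual incoherence condition. For a Gaussian design with $n$ points in dimension $p$, that condition allows only $O(n/\sqrt p)$ bugs. We first prove a recovery theorem for fixed designs that does not need incoherence. We then find the smallest bug magnitude that permits exact recovery under Gaussian designs, including its constant, when the dimension, the number of bugs and the size of the trusted pool may all be proportional to $n$. Below this threshold every estimator fails. Above it, for an explicit range of parameters, $O(\log n)$ convex programs succeed without knowledge of the noise level, even if the bugs were chosen after seeing the design. Finally, we determine how many bugs can be located with unlimited computation, and show that one concealed trusted point doubles this number.

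**Keywords:** Robust Statistics · Outlier Detection · Support Recovery · Sharp Thresholds

## 1 Introduction

A robust estimator limits the damage done by wrong labels, but the owner of a data set often needs to know which labels are wrong. Suppose a laboratory pools measurements from many contractors, some of whom falsify their reports. The laboratory wants to reject every false report without accusing an honest contractor, and it can afford only a few measurements of its own.

Zhang, Zhu and Loh [24] formalized this task for linear regression, with $n$ untrusted points in $\mathbb R^p$, of which $t$ are buggy, and $m$ trusted points. Their main result [24, Theorems 2 and 3] gives exact recovery of the bugs by a Lasso under eigenvalue, mutual incoherence and gamma-min conditions. For Gaussian designs, incoherence forces $t=O(n/\sqrt p)$, and their explicit gamma-min bound is of order $\sigma\sqrt{t\log n}$, where $\sigma$ is the noise level. We show that the true threshold, when both pools are equally noisy, is

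$$
\sigma\sqrt{\frac{n+m-t}{n+m-t-p}}\,\Big(\sqrt{2\log t}+\sqrt{2\log (n-t)}\Big).
$$

Our *first contribution* is a recovery theorem for fixed designs, accompanied by a lower bound for all estimators. Earlier methods for locating outliers include the extended Lasso of Nguyen and Tran [16], the nonconvex penalties of She and Owen [20], and the mixed-integer program of Insolia et al. [11], whose necessary and sufficient conditions agree up to constants. In sparse regression, recovery at the optimal order of signal strength without incoherence is well understood [14, 15, 19, 23]; see also [2] for nullspace conditions. Our iteration is essentially the multi-stage convex relaxation of T. Zhang [23], and we follow him in counting the misclassified coordinates at each stage. The new step is to take the penalty level far below $\sigma\sqrt{\log n}$. The iteration then converges to an oracle Huber fit, whose residuals we control with the correct constant.

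Our *second contribution* is the sharp threshold for Gaussian designs, attained with data-driven tuning. The factor $\sqrt{2\log t}+\sqrt{2\log(n-t)}$ was found by Butucea et al. [4] for the sequence model, which is the case $p=0$. Sharp constants are also known in sparse regression for rare signals in random positions [12], and for independent Gaussian designs at logarithmic sparsity [18]. In our setting the support may have linear size and depend on the design. Work on corrupted responses such as [6, 7, 9] concerns estimation of the regression vector. We know of no earlier sharp threshold for identifying the bugs when $p$ is proportional to $n$, even with one pool.

Our *third contribution* measures the value of the trusted pool. Without it, an adversary who knows the design can defeat every debugger with about $(n-p)/2$ bugs. If there is a single trusted point that the adversary cannot see, it needs about $n-p$. The idea of using trusted data to choose from a short list is due to Charikar et al. [5], and short lists for regression appear in [13]. We bound the list size all the way to $t\approx n-p$ and combine this bound with the sharp threshold.

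Section 2 describes the model and the algorithm. Section 3 treats fixed designs. Section 4 gives the tuning procedure and the sharp threshold. Section 5 studies the trusted pool, and Section 6 concludes. Proofs are in the appendices.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\ell=\log n$, and $T^c=[n]\setminus T$. For a matrix or vector $A$, the symbols $A_S$ and $A_{-S}$ mean that the rows in $S$ are kept or deleted, respectively. The norm $\|\cdot\|$ is Euclidean or spectral, $e_i$ is a canonical vector, and $\triangle$ is symmetric difference. An event holds w.h.p. if its probability tends to one. Positive constants $c,C$ may change between lines.

## 2 PROBLEM FORMULATION

The two pools satisfy

$$
y=X\beta^*+\gamma^*+\epsilon^{(1)}\in\mathbb R^n,\qquad \tilde y=\tilde X\beta^*+\epsilon^{(2)}\in\mathbb R^m .
$$

The noise entries are independent centered Gaussians, with variance $\sigma^2$ in the first pool and $\sigma^2/L^2$ in the second. They are independent of $(X,\tilde X,\beta^*,\gamma^*)$. The ratio $L\ge1$ is known, and $m=0$ is allowed. Put $N=n+m$, pad $\gamma^*$ with zeros, and stack the data:

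$$
Z=\begin{pmatrix}X\\ L\tilde X\end{pmatrix},\qquad Y=\begin{pmatrix}y\\ L\tilde y\end{pmatrix}=Z\beta^*+\gamma^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N).
$$

We write $x_i,\tilde x_i,z_i$ for the rows of $X,\tilde X,Z$, and set $B_S=Z_{-S}^\top Z_{-S}$.

**Goal:** The debugger must output $T=\operatorname{supp}(\gamma^*)$ exactly. Let $t=|T|$, with $1\le t<n$, and let $\gamma_{\min}=\min_{i\in T}|\gamma_i^*|$. We write $\Theta(t,\Gamma)$ for the set of pairs $(\beta^*,\gamma^*)$ with $t$ bugs and $\gamma_{\min}\ge\Gamma$.

**Iterated $M$-estimation Algorithm:** Let $H_\lambda(u)=\min_\gamma\{\frac12(u-\gamma)^2+\lambda|\gamma|\}$ be the Huber loss. Its derivative $\psi_\lambda$ clips its argument to $[-\lambda,\lambda]$. For $S\subseteq[n]$, define

$$
F_S(\beta)=\sum_{i\in[n]\setminus S}H_\lambda(y_i-x_i^\top\beta)+\frac{L^2}{2}\|\tilde y-\tilde X\beta\|^2 .
$$

Up to scaling, this is the objective of [24] after minimizing over $\gamma$, with weight $mL^2/n$ on the second pool and no penalty on the coordinates in $S$. We have $\nabla F_S(\beta)=-Z^\top\Psi_S(\beta)$, where $\Psi_S(\beta)$ is obtained from $Y-Z\beta$ by zeroing the entries in $S$ and applying $\psi_\lambda$ to those in $[n]\setminus S$. Finally, let

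$$
\operatorname{Flag}(\beta,\tau)=\{i\in[n]:|y_i-x_i^\top\beta|>\tau\}.
$$

> **Algorithm 1** (Iterated debugging). Input: $S_0,\lambda,\tau$.
>
> 1. For $j=0,\dots,\lceil\log_4n\rceil-1$, compute $\beta_j\in\arg\min F_{S_j}$ and set $S_{j+1}=\operatorname{Flag}(\beta_j,\tau)$.
> 2. Output the last set.

**Pilot Estimator:** The set $S_0$ comes from a rough estimate of $\beta^*$. Our default, for a weight $w>0$, is

$$
\hat\beta\in\arg\min_\beta\Big\{\|y-X\beta\|_1+w\sqrt n\,L\|\tilde y-\tilde X\beta\|\Big\}.\tag{1}
$$

## 3 SUPPORT RECOVERY

In this section $Z$, $\beta^*$ and $\gamma^*$ are fixed. We use three conditions.

**Assumption 1** (Minimum Eigenvalue). There are $k\in[n]$ and $b\in(0,1]$ such that $B_S\succeq bZ^\top Z\succ0$ whenever $T\subseteq S\subseteq[n]$ and $|S\setminus T|\le k$.

**Assumption 2** (Nullspace). With $s=\operatorname{sign}(\gamma_T^*)$, there are $a,w>0$ such that

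$$
\|X_{T^c}v\|_1-s^\top X_Tv+w\sqrt n\,L\|\tilde Xv\|\ge a\sqrt n\,\|Zv\|\qquad\text{for all }v\in\mathbb R^p .
$$

The third condition involves the leverages

$$
h_i=\max\big\{x_i^\top B_S^{-1}x_i:\ T\cup\{i\}\subseteq S\subseteq[n],\ |S\setminus T|\le k\big\}.
$$

Under Assumption 1, $h_i\le x_i^\top(Z^\top Z)^{-1}x_i/b\le1/b$. Fix $\rho\in(0,1)$. For nonempty $I\subseteq[n]$, define $u(I)>0$ by

$$
\sum_{i\in I}2\exp\Big(-\frac{u(I)^2}{2(1+h_i)}\Big)=\rho .\tag{2}
$$

**Assumption 3** (Gamma-Min). We have $\gamma_{\min}\ge\sigma u(T)+\sigma u(T^c)+2\Delta$, where

$$
\Delta=\max\Big\{\frac{2\lambda}b,\frac{4R}{b\sqrt k}\Big\},\qquad R=2\sigma\sqrt N\Big(1+\frac{2(1+w)}a\Big).
$$

Assumption 1 strengthens the eigenvalue condition of [24], which is the case $k=0$. Assumption 2 takes the place of mutual incoherence. With our weighting, incoherence says that

$$
\|X_{T^c}B_T^{-1}X_T^\top\|_\infty\le\alpha<1,\tag{3}
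$$

where the norm is the largest $\ell_1$-norm of a row. Given Assumption 1, the new condition is the weaker one.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) Condition (3) implies Assumption 2 with $a=(1-\alpha)\sqrt{bk/n}$ and $w=1+b^{-1/2}$.*

*(b) If $t\le bk/4$, then Assumption 2 holds with $a=\frac12\sqrt{bk/n}$ and $w=1$.*

**Theorem 2** (Exact support recovery). *Let*

$$
\lambda\ge16\sigma\sqrt{\log\frac{en}{b^2k\rho}}\,,\tag{4}
$$

*and suppose Assumptions 1–3 hold. Choose $\tau\in[\sigma u(T^c)+\Delta,\ \gamma_{\min}-\sigma u(T)-\Delta]$, and let $S_0=\operatorname{Flag}(\hat\beta,\tau)$ with $\hat\beta$ from (1). Then Algorithm 1 outputs $T$ with probability at least $1-3\rho-e^{-N/2}$.*

*The same holds when the entries of $\epsilon$ are independent, centered and sub-Gaussian with parameter $\sigma^2$, provided (4) is replaced by $\lambda\ge2\sigma\sqrt{2\log(2n/\rho)}$.*

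If $a$, $b$, $k/n$ and $\rho$ are bounded below, and $w$ and $m/n$ are bounded above, then (4) permits $\Delta=O(\sigma)$. These constants therefore do not multiply the leading term $\sigma\sqrt{\log n}$.

For the lower bound, let $M_j=\sqrt{2\log j}-O(1)$ be the expected maximum of $j$ independent standard Gaussians.

**Theorem 3** (Necessity). *Let $1\le t_1\le t$, and let $T_0\subseteq[n]$ have size $t-t_1$. Let $Q$ be the projection onto the orthogonal complement of the columns of $Z$ and the vectors $e_i$, $i\in T_0$. Suppose*

$$
q_-\le\tfrac12\|Q(e_i-e_j)\|^2\le q_+\qquad\text{for all distinct }i,j\in[n]\setminus T_0 .\tag{5}
$$

*If $x,\Gamma>0$ and $\Gamma q_+<\sigma\big(\sqrt{q_-}\,(M_{t_1}+M_{n-t})-x\big)$, then every estimator $\hat T$ satisfies*

$$
\inf_{\Theta(t,\Gamma)}\mathbb P(\hat T=T)\le e^{-x^2/4}.
$$

*For random $Z$, the bound holds after adding the probability that (5) fails.*

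**Example 4** (Low-leverage design). Consider any sequence of designs with $\max_ix_i^\top(Z^\top Z)^{-1}x_i\to0$. Suppose $a,b,k/n$ are bounded below and $w,m/n$ are bounded above. Then $\max_ih_i\to0$, and (5) holds with $T_0=\emptyset$ and $q_\pm\to1$. Take $\rho=1/\ell$ and $x=\ell^{1/4}$. The two theorems then meet at $(1+o(1))\,\sigma\big(\sqrt{2\log t}+\sqrt{2\log(n-t)}\big)$.

**Example 5** (Random design). Let $m=0$, let the $x_i$ be independent standard Gaussian vectors, and fix $T$ with $n-t>p$. Given $X_{T^c}$, row $j$ of the matrix in (3) has $t$ independent centered Gaussian entries with standard deviation $\|B_T^{-1}x_j\|\ge\|x_j\|/\|B_T\|$. As $t,p\to\infty$, its $\ell_1$-norm is w.h.p. at least $ct\sqrt p/n$. For $p\asymp n$, incoherence thus allows only $O(\sqrt n)$ bugs. In the next section, Assumptions 1 and 2 hold with linearly many.

## 4 TUNING PARAMETER SELECTION

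Theorem 2 chooses $\lambda$ and $\tau$ using unknown quantities. For Gaussian designs, we now show that data-driven choices attain the optimal threshold.

### 4.1 Algorithm and Theoretical Guarantees

From here on, all $x_i$ and $\tilde x_j$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ unknown and arbitrary. The ratio $L$ is fixed, and

$$
p/n\to\delta\in[0,\infty),\qquad m/n\to\mu\in[0,\infty),\qquad t/n\to\nu\in[0,1).
$$

A bug generator chooses $(\beta^*,\gamma^*)$ without seeing the noise. We call it *oblivious* if its choice is nonrandom, and *fully informed* if its choice may be any function of $Z$.

When $\delta<1-\nu+\mu$, let $h\ge0$ be the unique solution of

$$
(1-\nu)\frac h{1+h}+\mu\frac{L^2h}{1+L^2h}=\delta,\tag{6}
$$

and put

$$
\Gamma_n=\sigma\sqrt{1+h}\,\Big(\sqrt{2\log t}+\sqrt{2\log(n-t)}\Big).
$$

The debugger knows neither $\sigma$ nor $t$. It is given an integer $\bar t$ with

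$$
t\le\bar t\le n,\qquad \bar t/n\to\bar\nu,\qquad\delta<1-\bar\nu+\mu .\tag{7}
$$

**Definition 1.** A pilot estimator $\hat\beta$ is **adequate** if $\|Z(\hat\beta-\beta^*)\|=o_P(\sigma\sqrt n\,\ell^{0.01})$.

An adequate pilot need not be consistent, and it may depend on all of the data.

> **Algorithm 2** (Self-tuned debugging). Input: a pilot $\hat\beta$, the bound $\bar t$, and a slack $\eta>0$.
>
> 1. Set $\sigma_0=n^{-1/2}\min\{\|(Y-Z\hat\beta)_{-S}\|:S\subseteq[n],\,|S|=\bar t\}$.
> 2. Let $\lambda$ be the smallest integer power of $2$ that is at least $\sigma_0\ell^{0.1}$. Set $S_0=\operatorname{Flag}(\hat\beta,\sigma_0\ell^{0.4})$.
> 3. Compute $\beta_0\in\arg\min F_{S_0}$ and $\hat\sigma^2=\|\Psi_{S_0}(\beta_0)\|^2/(N-|S_0|-p)$.
> 4. Let $\hat h$ solve (6) with $(\delta,\mu,\nu)$ replaced by $(p/n,m/n,|S_0|/n)$.
> 5. Run Algorithm 1 with $S_0$, $\lambda$ and $\tau=(1+\eta/2)\,\hat\sigma\sqrt{2(1+\hat h)\log n}$.

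If a step is undefined, the output is arbitrary. The following is our main result.

**Theorem 6** (Sharp threshold). *Suppose $\delta<1-\nu+\mu$, and fix $\eta\in(0,1)$.*

*(a) Every estimator, even one that knows $\sigma$, $t$ and $\Sigma$, satisfies*

$$
\inf_{\Theta(t,(1-\eta)\Gamma_n)}\mathbb P(\hat T=T)\to0 .
$$

*(b) Let a fully informed generator choose parameters in $\Theta(t,(1+\eta)\Gamma_n)$. If (7) holds and the pilot is adequate, then Algorithm 2 outputs $T$ w.h.p.*

The lower bound uses only oblivious generators. Knowledge of the design can therefore affect whether an adequate pilot exists, but when one does, it cannot move the threshold. The tuning result of [24, Theorem 7] needs $n\gtrsim p^2\log n$ and an upper bound on $\|\gamma^*\|_\infty$. Neither is required here.

Equation (6) also quantifies the benefit of the second pool. For $L=1$, it gives the formula in the introduction. For $\mu<\delta$ and $L\to\infty$, it becomes the one-pool equation in dimension $p-m$.

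### 4.2 Efficient Initialization

Let $g\sim\mathcal N(0,1)$, and define $q\in(0,\infty]$ by $\mathbb P(|g|>q)=\nu$. Set

$$
D_1(\nu)=\sup_{\theta>0}\Big\{(1-\nu)\big(1-\mathbb E(|g|-\theta)_+^2\big)-\nu\theta^2\Big\},\qquad
D_2(\nu)=\frac2\pi\left(\frac{(1-2e^{-q^2/2})_+}{1+2\sqrt\nu}\right)^2 .
$$

**Corollary 7.** *The pilot (1) with $w=\log\log n$ is adequate in each of the following cases:*

*(i) the generator is oblivious and $(\delta-\mu)_+<D_1(\nu)$;*

*(ii) the generator is fully informed and $(\delta-\mu)_+<D_2(\nu)$;*

*(iii) the generator is fully informed, $\delta<1+\mu$, and $\nu<\nu_0$, for a constant $\nu_0=\nu_0(\delta,\mu,L)>0$.*

*In these cases, under (7), the threshold $\Gamma_n$ is attained by solving $O(\log n)$ convex programs.*

The curve $D_1$ is the weak phase transition of noiseless $\ell_1$ decoding [8], and it is positive for every $\nu<1$. The curve $D_2$ is positive for $\nu<0.239\ldots$, the constant of Dwork, McSherry and Talwar [10].

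## 5 STRATEGY FOR THE SECOND POOL

We next ask when an adequate pilot exists if computation is unlimited. The answer depends on whether the debugger keeps any trusted point secret. For $m\ge1$, call the generator *partially informed* if its choice may depend on every row of $Z$ except the last.

**Theorem 8** (Number of identifiable bugs).

*(a) Against fully informed generators, an adequate pilot exists if $\delta<(1-2\bar\nu)_++\mu$. If $\delta>(1-2\nu)_++\mu$, then for large $n$ and any $\Gamma$, every estimator succeeds with probability at most $1/2$ against some such generator with $\gamma_{\min}\ge\Gamma$.*

*(b) Against oblivious or partially informed generators, an adequate pilot exists if $\delta<1-\bar\nu+\mu$. If $\delta>1-\nu+\mu$, then for large $n$ and any $\Gamma>0$, every estimator has $\inf_{\Theta(t,\Gamma)}\mathbb P(\hat T=T)\le1/(n-t+1)$.*

**Remark 9.** Take $\bar\nu=\nu$ and a generator that knows $X$. With $m=0$, the boundary for exact recovery is $\nu=(1-\delta)/2$. With $m=1$ and the trusted point concealed, it is $\nu=1-\delta$. Inside either boundary, Theorem 6 shows that the required bug size is $(1+o(1))\Gamma_n$.

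## 6 CONCLUSION

We have removed mutual incoherence from the exact recovery theorem of [24] and found the optimal gamma-min condition for Gaussian designs and for regular low-leverage designs. For Gaussian designs we have also found the largest identifiable fraction of bugs, apart from boundary cases.

Several questions remain. First, the pilots in Theorem 8 use exhaustive search, and we prove efficient recovery only in the range of Corollary 7. Second, the sharp constant is proved for Gaussian noise with known $L$; for sub-Gaussian noise we obtain only the order $\sigma\sqrt{\log n}$. Third, our generators do not see the noise, and we have not determined the threshold for those that do.

---

The appendices follow the order of the main text. They use the standard facts below, in which $g,g'$ and $G$ have i.i.d. standard Gaussian entries.

* **Gaussian concentration** [3]. If $f$ is $M$-Lipschitz, then $\mathbb P(f(g)-\mathbb Ef(g)\ge x)\le e^{-x^2/(2M^2)}$. The same holds with the median in place of the mean.
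* **Sudakov–Fernique** [22]. If centered Gaussian vectors satisfy $\mathbb E(U_i-U_j)^2\ge\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max_iU_i\ge\mathbb E\max_iV_i$.
* **Hanson–Wright** [22]. $\mathbb P(|g^\top Ag-\operatorname{tr}A|>x)\le2\exp(-c\min\{x^2/\|A\|_F^2,\,x/\|A\|\})$.
* **Gordon** [21] **and Chevet** [22]. For compact $\mathcal U\subset\mathbb R^n$, $G\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$,

$$
\mathbb P\Big(\min_{\|v\|=1}\max_{u\in\mathcal U}u^\top Gv<x\Big)\le2\,\mathbb P\Big(\max_{u\in\mathcal U}\{g^\top u-\|u\|\|g'\|\}\le x\Big),
$$

$$
\mathbb E\max_{\|v\|=1}\max_{u\in\mathcal U}u^\top Gv\le\mathbb E\max_{u\in\mathcal U}g^\top u+\sqrt d\,\max_{u\in\mathcal U}\|u\| .
$$

## A Appendix for Section 3

### A.1 Proof of Proposition 1

Delete the $k$ largest entries of $X_{T^c}v$ in absolute value, or all of them if there are fewer. What remains has Euclidean norm at most $\|X_{T^c}v\|_1/\sqrt k$. Assumption 1 therefore gives

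$$
\sqrt{bk}\,\|Zv\|\le\|X_{T^c}v\|_1+\sqrt n\,L\|\tilde Xv\|.\tag{8}
$$

Part (b) follows because $s^\top X_Tv\le\sqrt t\,\|Zv\|$.

For (a), let $\zeta=Z_{-T}B_T^{-1}X_T^\top s$. Its first-pool entries are bounded by $\alpha$ in absolute value, and $\|\zeta\|^2=s^\top X_TB_T^{-1}X_T^\top s\le t/b$. Hence

$$
s^\top X_Tv=\zeta^\top Z_{-T}v\le\alpha\|X_{T^c}v\|_1+\sqrt{n/b}\,L\|\tilde Xv\| .
$$

Combining this with (8) proves (a). ∎

### A.2 Proof of Theorem 2

The next three lemmas use only Assumption 1. The first turns a small gradient into a bound on the distance to a minimizer.

**Lemma 1.** *Let $S\subseteq[n]$ and $\beta\in\mathbb R^p$. Suppose the set*

$$
A=(S\setminus T)\cup\{i\in T^c:|y_i-x_i^\top\beta|>\lambda/2\}
$$

*has at most $k/2$ elements, and $\nabla F_S(\beta)=Z^\top\zeta$ with $\|\zeta\|\le b\lambda\sqrt k/4$. Then $F_S$ has a minimizer, and every minimizer $\beta'$ satisfies $\|Z(\beta'-\beta)\|\le\|\zeta\|/b$.*

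*Proof.* Let $\|Zv\|\le\lambda\sqrt{k/8}$. The set $A'=\{i\in[n]:|x_i^\top v|>\lambda/2\}$ has at most $k/2$ elements. Every row outside $T\cup A\cup A'$ appears in $F_S$, and its loss is quadratic between $\beta$ and $\beta+v$. The other terms of $F_S$ are convex. Thus

$$
\langle\nabla F_S(\beta+v),v\rangle\ge v^\top B_{T\cup A\cup A'}v+\zeta^\top Zv\ge b\|Zv\|^2-\|\zeta\|\|Zv\| .
$$

This is positive when $\|\zeta\|/b<\|Zv\|\le\lambda\sqrt{k/8}$, which is a nonempty range. By convexity, $F_S$ is strictly increasing along every ray from $\beta$ once $\|Zv\|>\|\zeta\|/b$. ∎

Let $\beta^{\rm ls}=B_T^{-1}Z_{-T}^\top Y_{-T}$ be the oracle least squares fit. Let $r$ equal $Y-Z\beta^{\rm ls}$ off $T$ and zero on $T$. Then $Z^\top r=0$, and $r$ is an orthogonal projection of $\epsilon$ of rank $N-t-p$. Let $\theta_\lambda$ be the Euclidean distance from $r_{T^c}$ to the cube $[-\lambda/4,\lambda/4]^{n-t}$. For a standard Gaussian $g$ and $x\ge0$, we have $\mathbb E(|g|-x)_+^2\le e^{-x^2/2}$. Therefore

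$$
\|r-\Psi_T(\beta^{\rm ls})\|\le\theta_\lambda,\qquad\mathbb E\theta_\lambda^2\le n\sigma^2e^{-\lambda^2/(32\sigma^2)} .\tag{9}
$$

Let $\mathcal E_\lambda$ be the event that $F_T$ has a minimizer $\beta^\circ$ for which $\xi=Y-\gamma^*-Z\beta^\circ$ satisfies:

* (E1) $\|Z(\beta^\circ-\beta^{\rm ls})\|\le\theta_\lambda/b$;
* (E2) at most $k/4$ indices $i\in T^c$ have $|\xi_i|>\lambda/2$;
* (E3) $\|\xi_T\|_\infty\le\sigma u(T)$ and $\|\xi_{T^c}\|_\infty\le\sigma u(T^c)$.

**Lemma 2.** *Under either set of conditions on the noise and on $\lambda$ in Theorem 2, $\mathbb P(\mathcal E_\lambda)\ge1-3\rho$.*

*Proof.* Consider Gaussian noise first. The set $\mathcal G=\{\epsilon:\theta_\lambda\le b\lambda\sqrt k/16\}$ is convex and symmetric. By (4), (9) and Markov's inequality, it has probability at least $1-\rho$.

*Conditions (E1) and (E2).* On $\mathcal G$, at most $16\theta_\lambda^2/\lambda^2\le k/16$ entries of $r_{T^c}$ exceed $\lambda/2$ in absolute value. Apply Lemma 1 with $S=T$, $\beta=\beta^{\rm ls}$ and $\zeta=r-\Psi_T(\beta^{\rm ls})$. This gives (E1). The distance from $\xi_{T^c}$ to the cube is then at most $2\theta_\lambda/b\le\lambda\sqrt k/8$, which gives (E2). Applying Lemma 1 at $\beta^\circ$ with $\zeta=0$ shows that the minimizer is unique. Since the losses are even, $\xi$ is an odd function of $\epsilon$ on $\mathcal G$.

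*Lipschitz bound.* For $A\subseteq T^c$ with $|A|\le k/4$ and signs $\chi\in\{\pm1\}^A$, put $S=T\cup A$ and define the affine map

$$
\xi^{A,\chi}(\epsilon)=\epsilon-ZB_S^{-1}\big(Z_{-S}^\top\epsilon_{-S}+\lambda X_A^\top\chi\big).
$$

Consider the closed polyhedron on which $\chi_j\xi^{A,\chi}_j\ge\lambda$ for $j\in A$ and $|\xi^{A,\chi}_j|\le\lambda$ for $j\in T^c\setminus A$. There, $\xi^{A,\chi}$ solves the stationarity equation for $F_T$. By uniqueness, $\xi=\xi^{A,\chi}$ on the intersection of this polyhedron with $\mathcal G$. By (E2) and stationarity, these finitely many polyhedra cover $\mathcal G$.

For $i\in S$, the gradient of $\xi_i^{A,\chi}$ has squared norm $1+x_i^\top B_S^{-1}x_i\le1+h_i$. For $i\in[n]\setminus S$, it is a row of an orthogonal projection, so its norm is at most one. Any segment in $\mathcal G$ is covered by finitely many closed intervals on which one of these formulas applies. Hence $\xi_i$ is $\sqrt{1+h_i}$-Lipschitz on $\mathcal G$.

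*Condition (E3).* Extend $\xi_i|_{\mathcal G}$ to a function $f$ on $\mathbb R^N$ with the same Lipschitz constant, and replace $f$ by $(f(\epsilon)-f(-\epsilon))/2$. The result has mean zero, keeps the Lipschitz bound, and equals $\xi_i$ on $\mathcal G$. Gaussian concentration gives

$$
\mathbb P\big(\epsilon\in\mathcal G,\ |\xi_i|>\sigma x\big)\le2e^{-x^2/(2(1+h_i))}.
$$

Summing over $T$ and over $T^c$, and using (2), proves the claim.

For sub-Gaussian noise, the larger value of $\lambda$ gives $\|r_{T^c}\|_\infty\le\lambda/2$ with probability at least $1-\rho$. On that event we may take $\beta^\circ=\beta^{\rm ls}$, so (E1) and (E2) hold. Now $\xi$ is the linear map above with $A=\emptyset$, and the sub-Gaussian tail bound for linear forms gives (E3). ∎

**Lemma 3.** *Suppose $\mathcal E_\lambda$ holds and $d=|S\triangle T|\le b^2k/16$. Then every minimizer $\beta$ of $F_S$ satisfies $\|Z(\beta-\beta^\circ)\|\le\lambda\sqrt d/b$. If also*

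$$
\sigma u(T^c)+2\lambda/b\le\tau\le\gamma_{\min}-\sigma u(T)-2\lambda/b,\tag{10}
$$

*then $|\operatorname{Flag}(\beta,\tau)\triangle T|\le d/4$, and Algorithm 1 started from $S$ outputs $T$.*

*Proof.* Since $\nabla F_T(\beta^\circ)=0$, we have $\nabla F_S(\beta^\circ)=Z^\top\zeta$ with $\zeta=\Psi_T(\beta^\circ)-\Psi_S(\beta^\circ)$. This vector is supported on $S\triangle T$ and has entries bounded by $\lambda$. So $\|\zeta\|\le\lambda\sqrt d\le b\lambda\sqrt k/4$. By (E2), Lemma 1 applies and gives the first claim.

By (E3) and (10), the absolute residuals of $\beta^\circ$ are at most $\tau-2\lambda/b$ on $T^c$ and at least $\tau+2\lambda/b$ on $T$. A point misclassified by $\beta$ must thus have $|x_i^\top(\beta-\beta^\circ)|\ge2\lambda/b$. There are at most $d/4$ such points. After $\lceil\log_4n\rceil$ rounds, fewer than one remains. ∎

Lemma 3 is deterministic given $\mathcal E_\lambda$, so $S$ and $\tau$ may depend on the data.

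*Proof of Theorem 2.* Define a norm on $\mathbb R^N$ by $\|z\|_*=\|z_{[n]}\|_1+w\sqrt n\,\|z_{-[n]}\|$, and let $v=\hat\beta-\beta^*$. Optimality in (1) gives $\|\gamma^*+\epsilon-Zv\|_*\le\|\gamma^*+\epsilon\|_*$. By Assumption 2 and the triangle inequality,

$$
a\sqrt n\,\|Zv\|\le\|\gamma^*-Zv\|_*-\|\gamma^*\|_*\le2\|\epsilon\|_*\le2(1+w)\sqrt n\,\|\epsilon\| .\tag{11}
$$

For both noise models, $\mathbb Ee^{\|\epsilon\|^2/(4\sigma^2)}\le2^{N/2}$. Hence $\|\epsilon\|\le2\sigma\sqrt N$ with probability at least $1-e^{-N/2}$, and then $\|\epsilon-Zv\|\le R$. Every $i\in S_0\triangle T$ has $|(\epsilon-Zv)_i|\ge\min\{\tau,\gamma_{\min}-\tau\}\ge\Delta$. It follows that $|S_0\triangle T|\le R^2/\Delta^2\le b^2k/16$. Lemmas 2 and 3 complete the proof. ∎

### A.3 Proof of Theorem 3

We use a prior that does not depend on $Z$. Let $T_1$ be a uniform $t_1$-subset of $[n]\setminus T_0$, set $T=T_0\cup T_1$, and put $\gamma_i^*=\Gamma$ on $T_1$. Independently, draw $(\beta^*,\gamma^*_{T_0})\sim\mathcal N(0,A^2I)$. As $A\to\infty$ with $n$ fixed, the prior probability of $\Theta(t,\Gamma)$ tends to one. It therefore suffices to bound the limiting success probability of the Bayes rule.

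Let $W$ consist of the columns of $Z$ and the vectors $e_i$, $i\in T_0$. Given $Z$ and $T_1$,

$$
Y\sim\mathcal N(\Gamma\mathbf 1_{T_1},\Omega),\qquad\Omega=\sigma^2I+A^2WW^\top .
$$

The Bayes rule maximizes this likelihood over $T_1$. Let $V=\Omega^{-1}(Y-\Gamma\mathbf 1_{T_1})\sim\mathcal N(0,\Omega^{-1})$. Exchanging $i\in T_1$ for $j\in T^c$ strictly increases the likelihood if

$$
V_j-V_i>\tfrac\Gamma2(e_i-e_j)^\top\Omega^{-1}(e_i-e_j).
$$

As $A\to\infty$, we have $\Omega^{-1}\to Q/\sigma^2$, and $V$ converges in law to $Q\epsilon/\sigma^2$. The displayed condition is open. By (5), the limit inferior of the failure probability, given $T_1$, is at least $\mathbb P(D>\Gamma q_+)$, where

$$
D=\max_{j\in T^c}(Q\epsilon)_j-\min_{i\in T_1}(Q\epsilon)_i .
$$

Sudakov–Fernique gives $\mathbb ED\ge\sigma\sqrt{q_-}\,(M_{n-t}+M_{t_1})$. Also, $D$ is $\sqrt2$-Lipschitz in $\epsilon$. Hence $\mathbb P(D\le\Gamma q_+)\le e^{-x^2/4}$. For random $Z$, condition on $Z$ and apply Fatou's lemma. ∎

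## B Appendix for Section 4

Our procedures depend on $\beta$ only through fitted values, so we may take $\Sigma=I$. Then $Z$ is a standard Gaussian matrix $G$ whose last $m$ rows have been multiplied by $L$. Constants may depend on the limiting ratios, on $L$ and on $\eta$.

### B.1 Auxiliary lemmas

Let $W$ be Gaussian in $\mathbb R^D$, with any mean and with covariance at least $I/4$. Its density is at most one, and a ball of radius $x\sqrt D$ has volume at most $(5x)^D$. So, if $D\ge\kappa n$,

$$
\mathbb P(\|W\|\le x\sqrt n)\le(5x/\sqrt\kappa)^D .\tag{12}
$$

**Lemma 4.** *Let $G$ be an $N\times p$ standard Gaussian matrix with $p\le N\le C_0n$. Fix $\kappa>0$ and at most $2^N$ orthogonal projections $\Pi$ of rank at least $p+\kappa n$. There are $c,C_1>0$, depending only on $\kappa$ and $C_0$, such that w.h.p. $\|G\|\le C_1\sqrt n$ and $\|\Pi Gv\|\ge c\sqrt n\,\|v\|$ for all these $\Pi$ and all $v$.*

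*Proof.* The norm bound follows from Chevet's inequality and concentration. Take a $(c/C_1)$-net of the unit sphere with at most $(3C_1/c)^p$ points. Given the norm bound, failure of the lower bound forces $\|\Pi Gv\|\le2c\sqrt n$ at a net point. By (12), for small $c$ this has probability at most

$$
2^N(3C_1/c)^p(10c/\sqrt\kappa)^{p+\kappa n}\le C^nc^{\kappa n},
$$

where $C$ does not depend on $c$. This tends to zero if $c$ is small enough. ∎

**Lemma 5.** *Suppose $\delta<1-\nu+\mu$.*

*(a) Let $S\subseteq[n]$ be nonrandom with $|S|/n\to\nu$. Then, in probability, $\operatorname{tr}B_S^{-1}\to h$ and*

$$
\max_{U\subseteq[n]\setminus S,\ |U|=2}\|X_UB_{S\cup U}^{-1}X_U^\top-hI_2\|\to0 .
$$

*(b) For every $\eta'>0$, there are constants $\kappa,b,K>0$ such that w.h.p. the following holds for all $T$ of size $t$ simultaneously. Assumption 1 is satisfied with $k=\lfloor\kappa n\rfloor$, and fewer than $K$ indices have $h_i>h+\eta'$.*

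*Proof.* Choose $\kappa_0>0$ with $\nu+\kappa_0<1$ and $\delta+2\kappa_0<1-\nu+\mu$. By Lemma 4, there is $c_0>0$ such that w.h.p.

$$
c_0nI\preceq B_S\preceq CnI\qquad\text{for all }S\subseteq[N]\text{ with }|S|\le t+\kappa_0n .\tag{13}
$$

If $B\succeq c_0nI$ is fixed and $g\sim\mathcal N(0,I_p)$, then Hanson–Wright gives, for fixed $x>0$,

$$
\mathbb P\big(|g^\top B^{-1}g-\operatorname{tr}B^{-1}|>x\big)\le2e^{-c(x)n}.\tag{14}
$$

(a) Put $H=\operatorname{tr}B_S^{-1}$, which is bounded under (13). Deleting one or two more rows changes the inverse by a positive semidefinite matrix of rank at most two and norm at most $1/(c_0n)$. It therefore changes the trace by $O(1/n)$.

For $i\in[N]\setminus S$, let $d_i=z_i^\top B_{S\cup\{i\}}^{-1}z_i$. By (14), uniformly in $i$, we have $d_i=H+o_P(1)$ in the first pool and $d_i=L^2H+o_P(1)$ in the second. The Sherman–Morrison formula gives

$$
p=\sum_{i\in[N]\setminus S}z_i^\top B_S^{-1}z_i=\sum_{i\in[N]\setminus S}\frac{d_i}{1+d_i}.
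$$

Thus $H$ solves (6) up to $o_P(1)$. The left side of (6) is strictly increasing, so $H\to h$. For the second claim, apply (14) to $x_i$, $x_j$ and $(x_i+x_j)/\sqrt2$, and take a union bound over $U=\{i,j\}$.

(b) Assumption 1 follows from (13) for any $\kappa\le\kappa_0$. Choose $\kappa_1\in(0,\kappa_0)$ so that replacing $\nu$ by $\nu+\kappa_1$ in (6) gives a solution at most $h+\eta'/4$. Let $\mathcal S$ be the family of subsets of $[n]$ of size $t+\lfloor\kappa_1n\rfloor$.

We first bound the trace uniformly over $\mathcal S$. For fixed $\vartheta>0$, let $f_S=\operatorname{tr}(B_S+\vartheta nI)^{-1}$. The vector of singular values is $1$-Lipschitz in Frobenius norm, and $x\mapsto(x^2+\vartheta n)^{-1}$ is $(\vartheta n)^{-3/2}$-Lipschitz. So $f_S$ is Lipschitz in $G$ with constant $L\sqrt p\,(\vartheta n)^{-3/2}=O(1/n)$. By (a), applied at $\nu+\kappa_1$, its median is at most $h+\eta'/4+o(1)$. Hence $\mathbb P(f_S>h+\eta'/3)\le e^{-cn^2}$, which survives a union bound over $\mathcal S$. Under (13), $\operatorname{tr}B_S^{-1}\le(1+\vartheta/c_0)f_S$. Taking $\vartheta$ small, we get w.h.p.

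$$
\operatorname{tr}B_S^{-1}\le h+\eta'/2\qquad\text{for all }S\in\mathcal S .\tag{15}
$$

Now fix $S\in\mathcal S$ and $U\subseteq S$ with $|U|=K$. The rows in $U$ are independent of each other and of $B_S$. Condition on any $B_S$ that satisfies the bounds in (13) and (15). By (14), the probability that $x_i^\top B_S^{-1}x_i>h+\eta'$ for all $i\in U$ is at most $(2e^{-c(\eta'/2)n})^K$. There are at most $4^n$ pairs $(S,U)$. For a large constant integer $K$, w.h.p. no pair has this property.

Finally, set $\kappa=\kappa_1/K$. Suppose some $T$ has $K$ indices with $h_i>h+\eta'$. The union of the $K$ sets attaining these maxima has size at most $t+Kk$, so it lies in some $S\in\mathcal S$. Deleting more rows only increases $x_i^\top B_S^{-1}x_i$. This produces a pair of the kind just excluded. ∎

### B.2 Proof of Theorem 6

**Part (a).** Apply Theorem 3 with $t_1=\lceil t/\ell\rceil$, any fixed $T_0$, and $x=\ell^{1/4}$. Then $|T_0|/n\to\nu$ and $M_{t_1}\ge\sqrt{2\log t}-O(\sqrt{\log\ell})$. For a pair $U\subseteq[n]\setminus T_0$, the Woodbury identity shows that the corresponding principal submatrix of $Q$ is

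$$
I_2-X_UB_{T_0}^{-1}X_U^\top=\big(I_2+X_UB_{T_0\cup U}^{-1}X_U^\top\big)^{-1}.
$$

By Lemma 5(a), condition (5) holds w.h.p. with nonrandom $q_\pm\to1/(1+h)$. The hypothesis on $\Gamma=(1-\eta)\Gamma_n$ then holds for large $n$.

**Part (b).** Choose $\eta'>0$ with $1+h+\eta'\le(1+\eta/4)^2(1+h)$, and work on the event of Lemma 5(b). Given $(Z,\beta^*,\gamma^*)$, the noise is still $\mathcal N(0,\sigma^2I)$, so Lemmas 2 and 3 apply conditionally. Take $\rho=1/\ell$. Split the sum in (2) into the exceptional indices, for which $h_i\le1/b$, and the rest. This gives

$$
u(I)\le(1+\eta/4)\sqrt{2(1+h)\log|I|}+O(\sqrt{\log\ell}),\qquad I\in\{T,T^c\}.\tag{16}
$$

*The rough scale.* For fixed $S$ of size $\bar t$, the quantity $\min_\beta\|(Y-Z\beta)_{-S}\|$ is the norm of a Gaussian vector with covariance $\sigma^2I$ in dimension $N-\bar t-p$. By (7), this dimension is linear in $n$. Inequality (12) and a union bound over at most $2^n$ sets show that w.h.p.

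$$
\min_{\beta,\ |S|=\bar t}\|(Y-Z\beta)_{-S}\|\ge c\sigma\sqrt n .\tag{17}
$$

Let $E=Y-\gamma^*-Z\hat\beta$. Adequacy gives $\|E\|\le\sigma\sqrt n\,\ell^{0.01}$ w.h.p. Taking $S\supseteq T$ in step 1, we obtain $c\sigma\le\sigma_0\le\sigma\ell^{0.01}$.

It follows that $\lambda$ is one of the $O(\log\ell)$ powers of two in $[c\sigma\ell^{0.1},2\sigma\ell^{0.11}]$. Each of them satisfies (4) for large $n$. By Lemma 2, $\mathcal E_\lambda$ holds for all of them with probability $1-O(\log\ell/\ell)$. By (9) and monotonicity in $\lambda$, we also have $\theta_\lambda=o_P(\sigma\sqrt n)$.

*The initial set.* For large $n$, we have $\sigma_0\ell^{0.4}\le\gamma_{\min}/2$. Hence each $i\in S_0\triangle T$ has $|E_i|\ge\sigma_0\ell^{0.4}$. With $d=|S_0\triangle T|$, this gives

$$
d=O(n\ell^{-0.78}),\qquad\lambda^2d=O(\sigma^2n\ell^{-0.56}).
$$

In particular, $d\le b^2k/16$ w.h.p., and $\hat h\to h$ in probability.

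*The variance estimate.* The vectors $\Psi_{S_0}(\beta_0)$ and $\Psi_T(\beta_0)$ differ by at most $\lambda\sqrt d$ in norm, and $\psi_\lambda$ is $1$-Lipschitz. By (9), (E1) and the first claim of Lemma 3,

$$
\|\Psi_{S_0}(\beta_0)-r\|\le\lambda\sqrt d+\|Z(\beta_0-\beta^{\rm ls})\|+\theta_\lambda\le(1+1/b)(\lambda\sqrt d+\theta_\lambda)=o_P(\sigma\sqrt n).
$$

Since $\|r\|^2/\sigma^2\sim\chi^2_{N-t-p}$, we conclude that $\hat\sigma/\sigma\to1$ in probability.

*Conclusion.* Let $\tau_*=\sigma\sqrt{2(1+h)\ell}$, so that $\tau=(1+\eta/2+o_P(1))\tau_*$. Using (16) and $\log(n-t)=\ell-O(1)$, we find

$$
\tau-\sigma u(T^c)\ge(\eta/4-o_P(1))\tau_*,\qquad\gamma_{\min}-\sigma u(T)-\tau\ge(\eta/2-o_P(1))\tau_* .
$$

Since $\lambda=o_P(\tau_*)$, condition (10) holds w.h.p. Lemma 3 shows that the output is $T$. ∎

### B.3 Proof of Corollary 7

It suffices to verify Assumption 2 w.h.p. with constants $a$ and $w$. The assumption persists when $w$ is increased to $\log\ell$, and (11) then gives $\|Z(\hat\beta-\beta^*)\|=O_P(\sigma\sqrt n\log\ell)$.

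**Case (iii).** Choose $\kappa_0\in(0,1)$ with $\delta+2\kappa_0<1+\mu$. By Lemma 4, there is a constant $b\in(0,1]$ such that w.h.p. $B_S\succeq bZ^\top Z$ for all $|S|\le\kappa_0n$. Apply Proposition 1(b) with $k=\lfloor\kappa_0n/2\rfloor$, taking $\nu_0=b\kappa_0/8$.

**Reduction for cases (i) and (ii).** Choose $\kappa>0$ so that $\delta'=\max\{\delta-\mu,\kappa\}$ is below the relevant curve. Let $V$ be the kernel of the first $m'=(\min\{m,p-\lceil\kappa n\rceil\})_+$ rows of $\tilde X$. Then $V$ is independent of $X$, and $\dim V\le(\delta'+o(1))n$.

Write $v=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. If $m'>0$, Lemma 4 applied to the transpose of those rows gives $\|\tilde Xv\|\ge c\sqrt n\,\|v_2\|$ for all $v$, w.h.p. If $m'=0$, then $v_2=0$.

The function $\Phi(v)=\|X_{T^c}v\|_1-s^\top X_Tv$ is w.h.p. $Cn$-Lipschitz for every $T$ and $s$. If

$$
\Phi(v)\ge cn\|v\|\qquad\text{for all }v\in V,\tag{18}
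$$

then $\Phi(v)\ge cn\|v_1\|-Cn\|v_2\|$ for all $v$. Since $\|Zv\|\le C\sqrt n\,\|v\|$, Assumption 2 follows with a large constant $w$. It remains to prove that (18) holds w.h.p.

**Case (i).** We have $\Phi(v)=\max\{u^\top Xv:u_T=-s,\ \|u\|_\infty\le1\}$. In Gordon's inequality, choose $u_i=\psi_\theta(g_i)/\theta$ for $i\in T^c$. The law of large numbers gives

$$
g^\top u-\|u\|\|g'\|\ge\frac n\theta\big(A_1-\sqrt{A_2\delta'}-o_P(1)\big),
$$

where $A_1=(1-\nu)\mathbb E[g_1\psi_\theta(g_1)]>0$ and $A_2=(1-\nu)\mathbb E\psi_\theta(g_1)^2+\nu\theta^2$. Now

$$
A_1^2/A_2\ge2A_1-A_2=(1-\nu)\big(1-\mathbb E(|g_1|-\theta)_+^2\big)-\nu\theta^2 .
$$

This exceeds $\delta'$ for some $\theta$, which proves (18).

**Case (ii).** For every $T$ and $s$, we have $\Phi(v)\ge\|Xv\|_1-2\max_{|S|=t}\|X_Sv\|_1$. Gordon's inequality for the cube, with $u=\operatorname{sign}(g)$, gives

$$
\min_{v\in V,\|v\|=1}\|Xv\|_1\ge n\big(\sqrt{2/\pi}-\sqrt{\delta'}-o_P(1)\big).
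$$

For every $x\ge0$, we have $\max_{|S|=t}\|g_S\|_1\le tx+\sum_i(|g_i|-x)_+$. Letting $n\to\infty$ and then $x\to q$ bounds its expectation by $n(\sqrt{2/\pi}\,e^{-q^2/2}+o(1))$. Chevet's inequality for $t$-sparse sign vectors, followed by concentration, gives

$$
\max_{v\in V,\|v\|=1}\ \max_{|S|=t}\|X_Sv\|_1\le n\big(\sqrt{2/\pi}\,e^{-q^2/2}+\sqrt{\nu\delta'}+o_P(1)\big).
$$

Since $\delta'<D_2(\nu)$, these bounds prove (18) for all $T$ and $s$ simultaneously. ∎

## C Appendix for Section 5

We keep the conventions of Appendix B.

### C.1 A bound on the list size

The next lemma is a stable analogue, over the reals, of list decoding for random linear codes [25]. To handle candidates at very different scales, we use the dichotomy between nearly equilateral and lacunary subsets of a metric space (see [1]). We include its short proof.

**Lemma 6.** *Let $G$ be an $N\times p$ standard Gaussian matrix with $p\le N\le C_0n$, where $C_0\ge1$, and fix $\kappa>0$. There is a constant $K$ such that w.h.p., for all $z\in\mathbb R^N$ and $\varsigma>0$, the set*

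$$
\mathcal L(z,\varsigma)=\{\beta:\ \|(z-G\beta)_I\|\le\varsigma\sqrt n\ \text{ for some }I\subseteq[N]\text{ with }|I|\ge p+2\kappa n\}
$$

*does not contain $K$ points with pairwise distances at least $K\varsigma$.*

*Proof.* Work on the event of Lemma 4 for coordinate projections, with constants $c$ and $C_1$. Fix an integer $J>C_0/\kappa$ and put $\chi=1/(6J)$. We will choose a small $\theta\le\chi/24$, and then a large $K$.

*Step 1: two configurations.* Any sufficiently large finite set contains distinct points $\beta_0,\dots,\beta_J$ of one of two kinds:

* *equilateral:* all squared distances agree within a factor $1+\chi/2$;
* *lacunary:* $\operatorname{diam}\{\beta_0,\dots,\beta_{j-1}\}\le\theta\|\beta_j-\beta_0\|$ for every $j\ge1$.

To see this, color pairs by their rounded logarithmic distance. By Ramsey's theorem, there is $K_1$ such that any $K_1$ points whose distances agree within a factor $8/\theta$ contain an equilateral configuration.

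Suppose a set $P$ with at least $2K_1^J$ points has no equilateral configuration, and let $d$ be its diameter. A maximal $(\theta d/8)$-separated subset has fewer than $K_1$ points. So some ball of radius $\theta d/8$ contains a subset $P'$ of size at least $|P|/K_1$. Choose $\beta_J\in P$ at distance at least $d/2$ from the center of that ball. Its distance from $P'$ is at least $d/4$, while $\operatorname{diam}P'\le\theta d/4$. Repeat inside $P'$ to obtain $\beta_{J-1},\dots,\beta_1$, and let $\beta_0$ be any point of the last subset. This configuration is lacunary.

Now suppose $\mathcal L(z,\varsigma)$ contains $K\ge2K_1^J$ points at pairwise distances at least $K\varsigma$. Extract a configuration, and let $I_j$ be the index set witnessing $\beta_j\in\mathcal L(z,\varsigma)$. Then

$$
\|G_{I_j\cap I_l}(\beta_j-\beta_l)\|\le2\varsigma\sqrt n .\tag{19}
$$

*Step 2: the lacunary case.* Let $U_j=I_j\cap\bigcup_{l<j}I_l$. By (19),

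$$
\|G_{U_j}(\beta_j-\beta_0)\|\le\sum_{l<j}\big(2\varsigma+C_1\|\beta_l-\beta_0\|\big)\sqrt n\le J(2/K+C_1\theta)\sqrt n\,\|\beta_j-\beta_0\| .
$$

For small $\theta$ and large $K$, we have $J(2/K+C_1\theta)<c$. Lemma 4 then forces $|U_j|<p+\kappa n$. So each $I_j$ contains more than $\kappa n$ new rows. This gives $N>J\kappa n>C_0n$, a contradiction.

*Step 3: the equilateral case.* Translate and rescale so that $\beta_0=0$ and the smallest distance is one. Replace the other points by nearest points $v_1,\dots,v_J$ of a fixed $\theta$-net of the ball of radius two, and set $v_0=0$. The net has at most $(5/\theta)^p$ points. All squared distances now lie in $[1-\chi,1+\chi]$. If $K\ge2/\theta$, then (19) yields

$$
\|G_{I_j\cap I_l}(v_j-v_l)\|\le(1+2C_1)\theta\sqrt n\qquad\text{for all }j,l.\tag{20}
$$

We show that w.h.p. no choice of such net points and index sets satisfies (20).

Fix one choice. For each row $i\in\bigcup_jI_j$, let $l(i)$ be the first index with $i\in I_{l(i)}$. Collect the variables $(G(v_j-v_{l(i)}))_i$, for $j>l(i)$ with $i\in I_j$, into a Gaussian vector $W$. Its dimension is at least

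$$
(J+1)(p+2\kappa n)-N\ge Jp+n .
$$

Its covariance is block diagonal, with one block for each row. Each block is the Gram matrix of at most $J$ vectors $v_j-v_l$ with a common $l$. Its entries are within $3\chi/2$ of those of $(I+\mathbf 1\mathbf 1^\top)/2$, so its smallest eigenvalue is at least $1/2-3J\chi/2=1/4$.

Inequality (20) implies $\|W\|\le(J+1)(1+2C_1)\theta\sqrt n$. By (12) and a union bound, for small $\theta$ the probability that some choice satisfies (20) is at most

$$
2^{(J+1)N}(5/\theta)^{Jp}(C_2\theta)^{Jp+n}\le(C_3\theta)^n .
$$

Here $C_2$ and $C_3$ do not depend on $\theta$. Taking $\theta<1/C_3$ completes the proof. ∎

### C.2 Proof of Theorem 8

**Fully informed and oblivious generators.** Use least trimmed squares [17]: let $(\hat\beta,S)$ minimize $\|(Y-Z\beta)_{-S}\|$ over $\beta$ and over $S\subseteq[n]$ of size $\bar t$. The minimum is at most $\|\epsilon\|$. Put $v=\hat\beta-\beta^*$. Since $L\ge1$ and $\gamma^*$ vanishes on the second pool,

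$$
\|(\gamma^*-Gv)_{-S}\|\le\|(\gamma^*-Zv)_{-S}\|\le2\|\epsilon\| .
$$

For a fully informed generator, discard the rows in $T$. At least $(n-2\bar t)_++m$ rows remain. Under the condition in (a), Lemma 4 for coordinate projections gives $\|v\|=O_P(\sigma)$.

For an oblivious generator, project onto the orthogonal complement of $\gamma^*$ and the vectors $e_i$, $i\in S$. As $S$ varies, these projections form a nonrandom family of rank at least $N-\bar t-1$. Under the condition in (b), Lemma 4 again gives $\|v\|=O_P(\sigma)$. In both cases the pilot is adequate.

**Partially informed generators.** Let $(Z',Y')$ be the data without the last trusted point, and put $\omega=\log\log n$. With $S$ ranging over subsets of $[n]$, define

$$
f(\beta)=n^{-1/2}\min_{|S|=\bar t}\|(Y'-Z'\beta)_{-S}\|,\qquad\sigma_1=\min_\beta f(\beta).
$$

The proof of (17) gives $c\sigma\le\sigma_1\le f(\beta^*)\le C\sigma$ w.h.p. In particular, $f(\beta^*)\le\omega\sigma_1$ w.h.p.

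Using only $(Z',Y')$, choose a maximal subset $P$ of $\{\beta:f(\beta)\le\omega\sigma_1\}$ that is $\omega^2\sigma_1$-separated in the norm $n^{-1/2}\|Z'\cdot\|$. By Lemma 4, this norm is w.h.p. within constant factors of the Euclidean norm. Dividing the trusted rows by $L$ only decreases residuals, and $N-1-\bar t-p$ is linear in $n$. Lemma 6 with $\varsigma=\omega\sigma_1$ therefore gives $|P|<K$ w.h.p. By maximality, some member of $P$ is within $C\omega^2\sigma$ of $\beta^*$.

Let $\hat\beta$ be the member of $P$ that minimizes $|\tilde y_m-\tilde x_m^\top\beta|$. The last covariate and its noise are independent of $(P,\beta^*)$. Conditionally on $(P,\beta^*)$, the residual of a member $\beta$ is thus $\mathcal N(0,\sigma^2/L^2+\|\beta-\beta^*\|^2)$. The nearby member has absolute residual below $\omega^3\sigma$ w.h.p. A member at distance at least $\omega^4\sigma$ does so with probability at most $1/\omega$. A union bound over fewer than $K$ members gives $\|\hat\beta-\beta^*\|\le\omega^4\sigma$ w.h.p. This pilot is adequate.

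**Impossibility in (a).** Fix distinct sets $T,T'$ of size $t$ whose union $U$ has size $\min\{2t,n\}$. For large $n$, the matrix $Z_{-U}$ has fewer than $p$ rows. Choose a nonzero $v$ in its kernel, as a function of $Z_{-U}$. Almost surely, $x_i^\top v\ne0$ for every $i\in U$. After multiplying $v$ by a large factor, we can write $Zv=\gamma-\gamma'$, where $\gamma$ and $\gamma'$ have supports $T$ and $T'$ and all their nonzero entries have size at least $\Gamma$. The generators $(0,\gamma)$ and $(v,\gamma')$ produce identical data. No estimator succeeds with probability greater than $1/2$ against both.

**Impossibility in (b).** Use the prior of Appendix A.3 with $t_1=1$. For large $n$, the matrix $Z_{-T_0}$ has $N-t+1\le p$ rows, so the matrix $W$ defined there has rank $N$ almost surely. Then $\Omega^{-1}\to0$ as $A\to\infty$. The total variation distances between the $n-t+1$ laws $\mathcal N(\Gamma e_i,\Omega)$ tend to zero. The limiting Bayes success probability is therefore $1/(n-t+1)$. ∎
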